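# Decentralized Tracking of a Scalar Minimizer under General Temporal Weights: An Iterated-Logarithm Law for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temporal-weighting model of Abrar, Michelusi and Larsson, a network tracks the minimizer of a weighted average of all past losses, using $E$ rounds of gradient evaluation and communication per time step. Their guarantees are proportional to the largest weight $\delta$, plus a bias, and rely on the weights changing slowly. We determine how far such guarantees extend to arbitrary weights. The losses are smooth and strongly convex, with bounded minimizers and condition number above one. The algorithms are deterministic, have unrestricted storage and message size, and learn the weights a few steps ahead (the network diameter plus $E$ suffices). For a scalar decision variable and a fixed network, condition number and budget, the minimax asymptotic tracking error is $\Theta(\delta\log^{[E]}(1/\delta))$, where $\log^{[E]}$ is the $E$-fold iterated logarithm. The lower bound already holds for exponential discounting whose rate fluctuates by an arbitrarily small fixed percentage. On one such schedule, known entirely in advance, it holds with the square root of the iterated logarithm. Consequently, $(1+o(1))\log^*(1/\delta)$ rounds per step are necessary and sufficient for error $\mathcal O(\delta)$. In every dimension $d\ge2$, the minimax error under fluctuating discounting is $\Theta(\sqrt\delta)$.

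**Index Terms:** Decentralized optimization, streaming data, temporal weighting, tracking error, oracle lower bounds.

## I. Introduction

A system that learns from a data stream must decide how much each past sample counts, and it must update its model before the next sample arrives. Abrar, Michelusi and Larsson [1], extending their single-agent study [2], formalize this as tracking the minimizer of

$$\overline F_t(w)=\sum_{i=1}^t a_i(t)F_i(w),\qquad a_i(t)\ge0,\quad \sum_{i=1}^t a_i(t)=1, \tag{1}$$

where $F_i$ is the network's average loss at time $i$. They analyze decentralized gradient descent (DGD) [4] with $E$ iterations per step. Apart from a step-size bias, the tracking error (TE) is $\mathcal O(1/t)$ for uniform weights and $\mathcal O(1-\gamma)$ for discount factor $\gamma$. Both rates are of the order of the largest weight.

The model allows arbitrary weights. For these, the journal version [3, eq. (40)] bounds the drift that DGD must follow by a multiple of

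$$a_{t+1}(t+1)+I_t,\qquad I_t=\sum_{i\le t}\big(a_i(t+1)-a_i(t)\big)_+ . \tag{2}$$

The term $I_t$ vanishes for uniform, discounted and windowed weights. It can be of constant order when the memory length is selected afresh at each step, as in adaptive windowing [5]. The minimizer may then jump by a constant even though every sample has a tiny weight. We ask whether a better algorithm can remove $I_t$, leaving a guarantee in terms of the largest weight $\delta$ alone.

In the scalar setting of [1], this is possible at the price of an iterated logarithm. An interpolation method has error $\mathcal O(\delta\log^{[E]}(1/\delta))$ for all weights, with no bias (Theorem 1). It uses long messages and, on incomplete graphs, may need short advance notice of the weights. No deterministic first-order method with short notice does better (Theorem 2). There is also a single prescribed weight array, within one percent of uniform, on which no deterministic method with a fixed budget attains $\mathcal O(1/t)$. In two or more dimensions, a fluctuating discount factor raises the minimax error to order $\sqrt\delta$ (Theorem 3). All lower bounds assume a condition number above one.

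The iterated logarithm has a simple source. A sample of age $k$ has been examined at $\mathcal O(k)$ points, so its derivative is known to accuracy about $1/k$. Summing over ages leaves an uncertainty of $\delta\log(1/\delta)$. A query within $\delta R$ of the minimizer reduces this to $\delta\log R$. One round per step goes to exploration, and the other $E-1$ each add a logarithm. The main difficulty is to prove that exploration cannot be obtained for free.

Lower bounds under generic minimizer drift appear in [6], and lower bounds on individual gradient evaluations under uniform weights appear in [7]. Neither treats re-weighting of samples that have already been examined. We use the resisting-oracle method of [8]. We also limit the accumulated slope of our perturbations through a squared-derivative budget, an idea from on-line learning of smooth functions [9], [10]. The upper bound in Theorem 3 uses the familiar device of running several discount factors in parallel; see, e.g., [11].

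*Notation.* For $x\ge1$, let $\log^{[0]}x=x$ and $\log^{[s]}x=\max\{1,\ln\log^{[s-1]}x\}$. Let $\log^*x$ be the least $s\ge1$ with $\log^{[s]}x=1$. We write $x_+=\max\{x,0\}$, $\ln_+x=\ln\max\{x,1\}$, and $|\mathcal B|$ for Lebesgue measure.

## II. System Model

There are $N$ agents on a connected undirected graph of diameter $D$. At step $t$, agent $n$ receives a loss $\ell_{n,t}:\mathbb R^d\to\mathbb R$, and $F_t=\frac1N\sum_n\ell_{n,t}$. The minimizer of (1) is $\overline w_t^*$. We take $d=1$ unless stated otherwise.

An *algorithm with budget $E$* is deterministic and performs $E$ rounds per step. In each round, every agent chooses a query point and obtains the values and gradients there of all its losses received so far. It then exchanges arbitrary messages with its neighbors. Storage and other computation are free. The algorithm has *notice* $\nu$ if during step $t$ it knows the weights of all steps up to $t+\nu$. DGD, which evaluates every past local gradient at the current iterate, is such an algorithm with notice zero.

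At the end of step $t$, agent $n$ outputs $w_{n,t}$. As in [1],

$$\mathrm{TE}(t)=\Big(\sum_{n=1}^N\|w_{n,t}-\overline w_t^*\|^2\Big)^{1/2},\qquad \mathrm{ATE}=\limsup_{t\to\infty}\mathrm{TE}(t).$$

Our lower bounds use exponential discounting with a fluctuating rate. Fix $0<y_-<y_+$. A *schedule* is a sequence $y_t\in[y_-,y_+]$, and it defines

$$a_i(t)=\frac{\gamma_t^{\,t-i}}{\sum_{j=1}^t\gamma_t^{\,t-j}},\qquad \gamma_t=e^{-y_t/m_t}. \tag{3}$$

We consider two regimes.

- **(U)** $m_t=t$. Every weight is within a factor $e^{y_+}$ of $1/t$.
- **(D)** $m_t=m$, a fixed integer. The discount rate varies by a factor of at most $y_+/y_-$.

Both factors can be arbitrarily close to one. The weights (3) increase with $i$, and

$$a_t(t)\le 1/t+y_+/m_t. \tag{4}$$

## III. Tracking by Interpolation

Let $\varphi(t)\in[0,1)$ be the van der Corput sequence, obtained by reflecting the binary digits of $t$ about the radix point. Put $e_t=C(2\varphi(t)-1)$, where $C$ bounds the sample minimizers. Any $2^j$ consecutive values of $\varphi$ meet every dyadic interval of length $2^{-j}$ in $[0,1)$. Hence any $k$ consecutive points $e_t$ come within $4C/k$ of every point of $[-C,C]$.

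In round 1 of step $t$, all agents query $e_t$. Every oracle answer is flooded through the network. Set

$$\tau=\lceil (D-1)_+/E\rceil .$$

Since $E\tau+1\ge D$, an answer obtained in round $s$ of a step is known everywhere by the end of round $s$, $\tau$ steps later.

For each $t>E\tau$, put $t_s=t-(E-s)\tau$. The agents compute common estimates $x_1,\dots,x_E$ of $\overline w_t^*$. At the end of round $s$ of step $t_s$, they proceed as follows, where $\mu$ is the strong convexity constant.

1. For $i\le t_{s-1}$, let $p_i$ be the piecewise linear interpolant of $F_i'$ at $e_i,\dots,e_{t_{s-1}}$ and, if $s\ge2$, at $x_{s-1}$. Extend it with slope $\mu$. For $t_{s-1}<i\le t$, let $p_i(w)=\mu w$.
2. Let $x_s$ be the zero of $\sum_i a_i(t)p_i$.
3. If $s<E$, query $x_s$ in the next round. If $s=E$, output $x_E$.

Round $s+1$ of step $t'$ serves only the time $t=t'+(E-s)\tau$, so the budget is respected. The method needs notice $(E-1)\tau\le D+E$. This is zero for a single agent, a complete graph, or $E=1$.

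## IV. Tracking Error Analysis

All streams below satisfy the two assumptions of [1].

**Assumption 1.** Every $\ell_{n,t}$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** The minimizer of every $\ell_{n,t}$ has norm at most $C$.

By rescaling, we take $C=1$ in all proofs.

### A. Upper bound for arbitrary weights

Fix $t>E\tau$ and $\delta\in[\max_i a_i(t),1]$. Every $F_i'$ is nonpositive at $-1$ and nonnegative at $1$, so $|\overline w_t^*|\le1$. Define $\chi_0=1/\delta$ and $\chi_s=|x_s-\overline w_t^*|/(4\delta)$.

Both $p_i$ and $F_i'$ have difference quotients in $[\mu,L]$. Thus $p_i-F_i'$ is $L$-Lipschitz and vanishes at the interpolation nodes. At stage $s$, the sample $i=t_{s-1}+1-k$ therefore satisfies

$$|p_i(\overline w_t^*)-F_i'(\overline w_t^*)|\le4L\min\{1/k,\ \delta\chi_{s-1}\}.$$

After weighting, the terms with $k>1/\delta$ sum to at most $4L\delta$. Those with $k\le1/\delta$ sum to at most

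$$4L\delta\int_0^{1/\delta}\min\{1/k,\ \delta\chi_{s-1}\}\,dk\le4L\delta(1+\ln_+\chi_{s-1}).$$

Each of the $(E-s+1)\tau$ remaining samples has error at most $\mu+2L\le4L$. Since $\sum_i a_i(t)p_i$ has slope at least $\mu$,

$$\chi_s\le\kappa\big(2+(E-s+1)\tau+\ln_+\chi_{s-1}\big). \tag{5}$$

Let $B=2\kappa(3+\tau+\ln2\kappa)$. We claim that $\chi_s\le B(E-s+1)\log^{[s]}(1/\delta)$. This holds for $s=0$. If it holds for $s-1$, then (5) and $\ln(j+1)\le j$ give

$$\chi_s\le\kappa(4+\tau+\ln B)(E-s+1)\log^{[s]}(1/\delta).$$

The inequality $\ln B\le\ln2\kappa+B/(2\kappa)-1$ shows that $\kappa(4+\tau+\ln B)\le B$. Taking $s=E$ proves the following.

**Theorem 1.** *Let $d=1$. For arbitrary weights, the method of Section III, with notice $(E-1)\tau$, satisfies*

$$\mathrm{TE}(t)\le8C\sqrt N\,\kappa\,(3+\tau+\ln2\kappa)\;\delta\log^{[E]}(1/\delta)$$

*for all $t>E\tau$ and all $\delta\in[\max_i a_i(t),1]$.*

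### B. A family of hard streams

Assume $\kappa>1$, and set $\lambda=(L+\mu)/2$ and $\theta=\frac{\kappa-1}{2N(\kappa+1)}$. In any dimension, our streams have the form

$$\ell_{n,i}(w)=\lambda\Big(\tfrac12\|w-c_i\|^2+N\,\mathbf 1\{n=1\}\,G_i(w)\Big). \tag{6}$$

Here $\|c_i\|\le1$, the function $G_i$ vanishes outside the unit ball, and $g_i=\nabla G_i$ is $\theta$-Lipschitz. Assumption 1 holds because $\lambda(1\pm N\theta)\in[\mu,L]$. Assumption 2 holds because the gradient is nonzero outside the closed unit ball. The minimizer $\overline w_t^*$ is the unique zero of

$$r_t(w)=w+\sum_{i\le t}a_i(t)\big(g_i(w)-c_i\big). \tag{7}$$

This map is $\frac32$-Lipschitz. For $d=1$, its difference quotients lie in $[\frac12,\frac32]$.

We describe an adversary that may revise the stream as long as no answer already given changes. The algorithm's run so far is then also its run on the revised stream. Only the losses of agent 1 are revised after arrival, so "query" will mean a query by agent 1.

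The adversary works within time intervals called epochs.

**Lemma 1.** *There are $b\in(0,1)$ and an open interval $V\subset(0,\frac12)$ of length $2b$, depending only on $y_\pm$ and the regime, with the following property. In (U), and in (D) when $m\ge1/b$, one can fix infinitely many disjoint epochs $\{T+1,\dots,T+3Q\}$ and the losses between them. Each epoch has $Q=q^5$ for an integer $q$, with $b\,m_T\le Q\le m_T/3$. For every $t$ in the epoch and every $y_t\in[y_-,y_+]$:*

1. *$b/Q\le a_i(t)\le1/Q$ for $T<i\le t$.*
2. *Whatever losses of the form (6) were used in earlier epochs,*
$$\Big|\sum_{i\le T}a_i(t)\big(c_i-g_i(w)\big)-v_t(y_t)\Big|\le q^{-4}\quad\text{for all }w.$$
*The function $v_t$ is continuous, does not depend on those losses, and satisfies $v_t(y_+)\le\inf V$ and $v_t(y_-)\ge\sup V$.*

The proofs of Lemmas 1–3 are in the Appendix.

Fix an epoch with $q\ge16/b$. Let $V_1,V_2$ be the two open halves of $V$, and put

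$$h=q^2,\qquad H=q^3,\qquad P=H+2h.$$

Every sample in the epoch arrives with $G_i=0$. A *batch* consists of $P$ consecutive steps: $h$ steps with $c_i=u$, then $H$ *target* steps with $c_i=0$, then $h$ steps with $c_i=-u$. The adversary chooses $u\in[0,b/8]$ at the start of the batch. Outside batches, $c_i=0$.

The epoch begins with $Q$ warm-up steps. These are followed by $\lceil Q/P\rceil$ *busy batches* assigned to $V_1$, and one *last batch* assigned to $V_2$. At all non-target steps, $y_t=y_-$. For target steps we consider two games.

- In the *adaptive game*, the adversary chooses their $y_t$ at the start of the batch. This is compatible with any notice up to $h$.
- In the *prescribed game*, the assigned half is cut into $H$ equal cells. At the $j$-th target, $y_t$ is fixed so that $v_t(y_t)$ is the midpoint of cell $j$. This schedule does not depend on the algorithm.

**Lemma 2.** *At the start of a batch, suppose $|g_i|\le q^{-4}$ for all $i>T$. Let $\mathcal B$ be a measurable subset of the assigned half with $|\mathcal B|\le b^2/24$. The adversary can make the $H$ target minimizers the centers of disjoint open intervals of radius $b/(8H)$ in that half, called zones. It can also ensure that the number of centers in $\mathcal B$ is zero in the adaptive game and at most $12H|\mathcal B|/b^2$ in the prescribed game.*

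The next lemma converts unexplored space into tracking error. It holds in every dimension and for any $b\in(0,1)$.

**Lemma 3.** *Consider disjoint open balls of radius $\rho$ inside the unit ball, each centered at the current minimizer for some future step. Let $S$ be a set of samples with total weight at least $b$ at each of these steps. For $i\in S$, suppose $G_i$ vanishes on the balls and $\ell_{1,i}$ has not been queried in them. Suppose also that the number of queries remaining through the last of these steps is at most $4E$ times the number of balls. Then, at one of these steps, the adversary can force*

$$\mathrm{TE}(t)\ge\zeta^{4E+1}\rho,\qquad \zeta=\frac{b\theta}{126(4E+1)}.$$

### C. Exhausting the budget

We now force an accurate algorithm to spend almost all its queries in $V_1$ during the busy batches. Define

$$J_1=\ln q,\qquad J_{s+1}=\tfrac14\ln J_s,\qquad J=J_E,\qquad R_s=e^{J_s}.$$

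Assume $J\ge A_0^E$, where $A_0$ is sufficiently large in terms of $b$ and $\theta$. Let $\varepsilon_0=b^2/(1920E2^E)$. Take $\varepsilon=\varepsilon_0$ in the adaptive game and $\varepsilon=J^{-1/2}$ in the prescribed game. In both games, $J^{-1/2}\le\varepsilon\le\varepsilon_0$. Set

$$\Delta_s=\frac{R_{s+1}}Q=\frac{J_s^{1/4}}Q\ \ (s<E),\qquad \Delta_E=\frac{b\theta\varepsilon J}{72Q},\qquad \beta_s=\frac{18Q\Delta_s}{b\varepsilon J_s}.$$

Then $\beta_E=\theta/4$. Since $Q\Delta_s\le J_s$, we have $2\Delta_1\le q^{-4}$. For $s<E$ and $A_0$ large,

$$\Delta_{s+1}\le\frac{\Delta_s}3,\qquad \beta_s\sqrt{J_s}=\frac{18}{b\varepsilon R_{s+1}}\le\frac{18\sqrt J\,e^{-J}}b\le\frac\theta{4E}. \tag{8}$$

Let $\psi$ be the even, continuous, piecewise linear function with nodes $\psi(0)=\frac13$, $\psi(\pm\frac12)=-\frac16$ and $\psi(\pm1)=0$, vanishing outside $[-1,1]$. It is 1-Lipschitz, has five kinks, and integrates to zero. Adding a scaled copy of $\psi$ to $g_i$ therefore changes neither loss values nor derivatives outside its supporting interval.

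**Proposition 1.** *During the busy batches, the adversary either forces $\mathrm{TE}(t)\ge\Delta_E$ at some step, or ensures that at most $Z$ queries fall outside $V_1$, where*

$$Z=\begin{cases}2Eq^4&\text{in the adaptive game},\\ 2Eq^4+960E^22^E\varepsilon Q/b^2&\text{in the prescribed game}.\end{cases} \tag{9}$$

*Throughout, every $G_i$ with $i>T$ vanishes outside $V_1$, and $|g_i|\le q^{-4}$.*

*Proof.* If a batch starts after step $\bar t$, sample $i$ has *age* $k=\bar t+1-i$ for that batch. We maintain the following invariants at the start of each batch, for all $i>T$.

- The function $g_i$ is piecewise linear, is $\theta$-Lipschitz, and vanishes on the grid $q^{-4}\mathbb Z$. In particular, $|g_i|\le q^{-4}$.
- Each earlier batch that began after sample $i$ arrived added at most $5EH$ kinks to $g_i$.
- $\int(g_i')^2\le\varepsilon\theta^2/4$.

*Step 1: good locations.* Let $K_s$ be the set of integers in $[Q/R_s,Q]$. Then $\sum_{k\in K_s}1/k\ge J_s/2$. Every $k\in K_s$ is at least $q^4$, and the warm-up ensures that the sample $i$ of that age belongs to the epoch.

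Call $x\in(-1,1)$ *free for age $k$* if $|g_i'(x)|\le\theta/2$ and the interval $(x-\varepsilon/k,\,x+\varepsilon/k)$ contains no grid point, no kink of $g_i$, and no earlier query of $\ell_{1,i}$. This refers to the state at the start of the batch.

There are at most $3k$ grid points in $[-1,1]$, at most $5EH\cdot k/P\le5Ek$ kinks, and at most $Ek$ queries. The third invariant bounds the measure of $\{|g_i'|>\theta/2\}$ by $\varepsilon$. Thus the non-free points have measure at most $20E\varepsilon$.

Call $x$ *$s$-good* if the ages for which it is free carry at least half of $\sum_{k\in K_s}1/k$. By Markov's inequality, the other points have measure at most $40E\varepsilon$. Let $\mathcal B$ be the set of $x\in V_1$ such that $x\pm\Delta_1\pm\dots\pm\Delta_s$ is not $s$-good for some $s\le E$ and some choice of signs. Then

$$|\mathcal B|\le80E2^E\varepsilon\le b^2/24. \tag{10}$$

Apply Lemma 2, and call a target *active* if its center lies outside $\mathcal B$.

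*Step 2: moving a minimizer.* Consider an active target $t$ with center $x_0$. *Move $s$* takes its minimizer from $x_{s-1}$ to $x_s=x_{s-1}\pm\Delta_s$. For each $k\in K_s$ for which $x_s$ is free, it adds the bump

$$\beta\,\frac\varepsilon k\,\psi\Big(\frac{k(w-x_s)}\varepsilon\Big)$$

to the corresponding $g_i$. The common coefficient $\beta$ is chosen to make $r_t(x_s)=0$.

Before the move, $|r_t(x_s)|\le\frac32\Delta_s$. Since $x_s$ is $s$-good, the coefficient of $\beta$ in $r_t(x_s)$ is at least $\frac bQ\cdot\frac\varepsilon3\cdot\frac{J_s}4$. Hence $|\beta|\le\beta_s$.

All these bumps lie within $2q^{-4}\le b/(8H)$ of $x_0$, inside its zone. They do not affect the minimizers of the other targets in the batch. On their supports, the initial slope has magnitude at most $\theta/2$, and all $E$ moves add at most $\sum_s\beta_s\le\theta/2$. The stream therefore keeps the form (6).

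*Step 3: answering queries.* Suppose the algorithm places its $s$-th query $z_s$ of this batch in the zone, with $s\le E-1$. The adversary first makes move $s$, choosing the sign so that $|x_s-z_s|\ge\Delta_s$. It then answers.

No earlier answer changes. Queries preceding the batch are avoided because $x_s$ is free, and queries outside the zone are avoided by Step 2. For $j<s$, (8) gives

$$|x_s-z_j|\ge\frac{\Delta_j}2\ge\frac{\Delta_{s-1}}2=\frac{R_s}{2Q}\ge\frac\varepsilon k\qquad(k\in K_s). \tag{11}$$

Suppose the zone has received fewer than $E$ queries of this batch by the end of step $t$. The adversary completes the remaining moves, which preserve all answers by (11). The two signs in move $E$ give streams with identical outputs and minimizers $2\Delta_E$ apart. On one of them, $\mathrm{TE}(t)\ge\Delta_E$. The adversary selects that stream and stops revising.

*Step 4: the invariants.* If the adversary does not stop, it uses only moves $s<E$. The first two invariants follow from the construction.

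Each bump is supported where the start-of-batch function $g_i$ is affine, and it vanishes at both ends. Its derivative is therefore orthogonal to that $g_i'$. Zones are disjoint, and each contains at most $E$ new bumps of $g_i$. By Cauchy–Schwarz, a batch in which sample $i$ has age $k$ increases $\int(g_i')^2$ by at most

$$HE\sum_{s<E:\ k\in K_s}\frac{2\varepsilon\beta_s^2}k .$$

The ages of a fixed sample in successive batches differ by $P\ge H$. The sum of $H/k$ over those ages in $K_s$ is thus at most $H/q^4+J_s\le2J_s$. Summing over batches and using (8),

$$\int(g_i')^2\le4E\varepsilon\sum_{s<E}\beta_s^2J_s\le\frac{\varepsilon\theta^2}4 .$$

*Step 5: counting.* If the adversary never stops, each active target absorbs at least $E$ of the $EP$ queries in its batch. A batch with $j$ inactive targets therefore has at most $E(2h+j)$ queries outside $V_1$. There are at most $Q/H$ busy batches. Lemma 2 and (10) now give (9). ∎

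### D. Lower bounds for nearly uniform and nearly discounted weights

Suppose the adversary reaches the last batch. Let $S$ be the samples that arrived during the busy batches. There are at least $Q$ of them, so their total weight is at least $b$. They have been queried at no more than $Z$ points of $V_2$.

Put $\rho=b^2/(48Z)\le b/(8H)$, and let $\mathcal B$ be the $\rho$-neighborhood of those points in $V_2$. Then $|\mathcal B|\le b^2/24$. Lemma 2 places at least $H/2$ targets at the centers of disjoint unqueried intervals of radius $\rho$. The batch contains $EP\le2EH$ queries, so Lemma 3 applies.

In all cases, some step of the epoch satisfies

$$\mathrm{TE}(t)\ge\min\Big\{\frac{b\theta\varepsilon J}{72Q},\ \frac{\zeta^{4E+1}b^2}{48Z}\Big\}.$$

Substitute $\varepsilon$ and (9), and use $q^4=Q/q\le Q/J$. For a constant $A_1=A_1(b,\theta)$, we obtain

$$\mathrm{TE}(t)\ge\frac{A_1^{-E^2}}Q\times\begin{cases}J&\text{in the adaptive game},\\ \sqrt J&\text{in the prescribed game}.\end{cases} \tag{12}$$

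It remains to express this in terms of $m_T$. Suppose $\log^{[E]}m_T\ge A^{E^2}$ for a large constant $A=A(b,\theta)$. Then $J_1\ge\frac15\ln(b\,m_T)\ge\frac18\ln m_T$. Inductively,

$$J_{s+1}\ge\tfrac14\big(\log^{[s+1]}m_T-\ln8\big)\ge\tfrac18\log^{[s+1]}m_T\qquad(s<E).$$

Thus $J\ge\frac18\log^{[E]}m_T$, and the conditions $J\ge A_0^E$ and $q\ge16/b$ hold. Within the epoch, we also have $m_t^{1/3}\le(2q^5/b)^{1/3}\le h$.

In (U), the size condition holds in all sufficiently late epochs, and $T<t\le2T$. Later epochs never revise earlier samples. Playing the game in successive epochs therefore produces a single stream on which (12) holds infinitely often. Since $Q\le m_T$, this proves the following.

**Theorem 2.** *Let $d=1$ and $\kappa>1$. There is $A>1$, depending only on $N,\kappa,y_-,y_+$, such that the following holds for every $E\ge1$, with $c_E=A^{-E^2}$. In regime (D), assume $\log^{[E]}m\ge1/c_E$. Consider the bounds*

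$$\text{(U):}\ \ \limsup_{t\to\infty}\frac{t\,\mathrm{TE}(t)}{f(t)}\ge c_EC,\qquad\qquad\text{(D):}\ \ \mathrm{ATE}\ge c_EC\,\frac{f(m)}m .$$

*(a) For every deterministic algorithm with budget $E$ and notice at most $m_t^{1/3}$, some schedule and stream satisfy the bound with $f=\log^{[E]}$.*

*(b) There is one schedule, depending only on $y_\pm$ and the sequence $m_t$, with the following property. For every deterministic algorithm with budget $E$, even with unlimited notice, some stream satisfies the bound with $f=\sqrt{\log^{[E]}}$.*

**Corollary 1.** *Let $d=1$, and fix the graph, $C$ and $\kappa>1$. Consider the worst-case ATE over all streams and all weights with $\max_i a_i(t)\le\delta$ for large $t$. As $\delta\to0$:*

1. *For fixed $E$ and any fixed notice $\nu\ge(E-1)\tau$, its infimum over deterministic algorithms is $\Theta(\delta\log^{[E]}(1/\delta))$.*
2. *Budget $E=\log^*(1/\delta)$, with notice $(E-1)\tau$, achieves $\mathcal O(\delta)$. Any budget achieving $\mathcal O(\delta)$ is at least $(1-o(1))\log^*(1/\delta)$, even with unlimited notice.*

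*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, use regime (D) with $y_-=\frac12$, $y_+=1$ and $m=\lceil2/\delta\rceil$. By (4), these weights are eventually at most $\delta$, so Theorem 2(a) gives part 1.

If the worst-case ATE is at most $KC/m$, Theorem 2(b) implies $\log^{[E]}m\le(1+K)^2A^{2E^2}$. Hence $\log^*m\le E+\log^*E+\mathcal O(1)$, which gives part 2. ∎

**Remark 1.** Taking $y_+=\ln1.01$ in regime (U), Theorem 2(b) gives one array with $0.99/t\le a_i(t)\le1.01/t$ on which no fixed budget guarantees $\mathcal O(1/t)$. The theorem makes no claim about exactly uniform weights or a constant discount factor.

**Remark 2.** DGD can have constant error under (3). Take the centers from Lemma 1, with $c_i=0$ inside epochs, and give all agents the losses $\frac\mu2(w-c_i)^2$ and a common initial point. Let $y_t$ alternate between $y_-$ and $y_+$. In epochs with large $q$, the minimizer jumps by at least $b$ per step. DGD satisfies $w_{t+1}-\overline w_{t+1}^*=\alpha(w_t-\overline w_{t+1}^*)$, where $\alpha\ge(\frac{\kappa-1}{\kappa+1})^E$ for every step size allowed in [1]. One of any two consecutive errors is therefore at least $\alpha b/2$, however small the weights are.

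## V. Vector-Valued Decisions

The DGD analysis of [1] extends to vectors with the same rates [3]. The minimax error under fluctuating weights behaves differently, because time and discount rate together sweep out a two-dimensional set of minimizers.

**Theorem 3.** *Let $d\ge2$ and $\kappa>1$, and fix $E$, $y_\pm$ and the graph. In regime (D), the minimax ATE of deterministic algorithms, over schedules and streams, is $\Theta(C/\sqrt m)$ as $m\to\infty$. The constants do not depend on $d$. The upper bound needs no notice, and the lower bound holds for one periodic schedule known in advance.*

*Proof.* Fix a grid of $p=\lceil\sqrt m\rceil$ equally spaced values spanning $[y_-,y_+]$.

*Lower bound.* Let $y_t$ cycle through the grid. Given a stream of the form (6) up to time $T_0$, choose $T$ very large. Continue with $G_i=0$ and the following centers, padded with zeros if $d>2$:

$$c_i=\begin{cases}\frac12(1,1),&T_0<i\le T-m,\\ \frac12(0,1),&T-m<i\le T,\\ (0,0),&T<i\le T+m.\end{cases}$$

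At $t=T+\sigma m$ with $0<\sigma\le1$, the minimizer equals

$$\Phi(y_t,\sigma)=\tfrac12\big(e^{-y_t(1+\sigma)},\ e^{-y_t\sigma}\big)$$

up to an error that vanishes uniformly as $T\to\infty$. The map $\Phi$ has a Lipschitz inverse, given by $y=\ln(\Phi_2/\Phi_1)$ and $\sigma=-\ln(2\Phi_2)/y$.

Any two of these $m$ steps differ by at least $(y_+-y_-)/p$ in $y$, or by at least $p/m$ in $\sigma$. Their minimizers are therefore the centers of disjoint balls of radius $\rho=c/\sqrt m$ inside the unit ball, where $c=c(y_\pm)>0$.

The samples $S=\{T-m+1,\dots,T\}$ have total weight at least $e^{-y_+}(1-e^{-y_-})$ at each of these steps. From the first arrival in $S$ through step $T+m$, there are $2Em$ queries. Lemma 3 forces an error of order $1/\sqrt m$. Repeating the construction gives the bound on the ATE.

*Upper bound.* Every weighted minimizer has norm at most $\sqrt\kappa$ when $C=1$ [3, Lemma 2]. Each $\nabla F_i$ has norm at most $2L\sqrt\kappa$ there. By strong convexity, the minimizers for weight vectors $a,a'$ are within $2\kappa^{3/2}\|a-a'\|_1$ of each other.

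For fixed $y$ and $t\ge m$, one time step changes the weights by at most $2(1+y_+)/m$ in $\ell_1$. The mean age under (3) is at most $m/y_-$, so $\|\partial_ya\|_1\le2/y_-$. The minimizer $w^*(t,y)$ thus satisfies

$$\|w^*(t,y)-w^*(t',y')\|\le K\big(|t-t'|/m+|y-y'|\big)\qquad(t,t'\ge m),$$

where $K=K(\kappa,y_\pm)$.

The agents keep one common estimate for each grid value. At step $t$, they query estimate number $t\bmod p$ and flood the gradients. After $D<p$ steps, they apply to that estimate a gradient step of size $1/L$ for its time-$t$ objective. Its error $\chi$ at successive queries obeys

$$\chi_{\rm next}\le(1-1/\kappa)\chi+Kp/m .$$

All estimates therefore have asymptotic error $\mathcal O(p/m)$. Outputting the one whose grid value is nearest to $y_t$ gives $\mathrm{ATE}=\mathcal O(p/m+1/p)=\mathcal O(1/\sqrt m)$. ∎

## VI. Conclusion

For scalar decisions and deterministic methods with short notice, the largest-weight rates of [1] extend to arbitrary weights at the price of exactly an $E$-fold iterated logarithm. In two or more dimensions, a fluctuating discount factor already costs a square root.

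Our upper and lower constants are not matched in $\kappa$, $E$ or the network. For scalar problems with fully prescribed weights, the optimal factor lies between $\sqrt{\log^{[E]}}$ and $\log^{[E]}$, and we have not determined it. Randomized methods and short messages also remain to be studied.

## Appendix

*Proof of Lemma 1.* Let $T_0$ be the end of the previous epoch, or zero for the first. Choose $T$ very large and write $m=m_T$. For $T_0<i\le T$, set $G_i=0$, with $c_i=\frac12$ if $i\le T-m/2$ and $c_i=0$ otherwise. Define

$$v_t(y)=\tfrac12\sum_{T_0<i\le T-m/2}a_i(t),$$

with the weights evaluated at $y_t=y$.

Write $t=T+\sigma m$, where $\sigma\in[0,1]$. Summing the geometric series shows that, for large $m$ and $T$, the function $2v_t(y)$ is uniformly close to

$$e^{-y(\sigma+1/2)}\ \text{ in (D)},\qquad \frac{e^{y/(2+2\sigma)}-1}{e^y-1}\ \text{ in (U)}.$$

At $\sigma=0$, these equal $e^{-y/2}$ and $1/(1+e^{y/2})$. Both are strictly decreasing in $y$. By continuity, there are $\sigma_0\in(0,1]$ and an interval $V$ such that $v_t(y_+)\le\inf V$ and $v_t(y_-)\ge\sup V$ whenever $\sigma\le\sigma_0$.

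Let $Q$ be the largest fifth power not exceeding $\sigma_0m/(3+3y_+)$. It is at least $1/32$ of this quantity. For $T\ge m$, (4) gives $a_i(t)\le1/Q$. For $T<i\le t$, we have $a_i(t)\ge e^{-y_+}a_t(t)$. Moreover, $a_t(t)\ge1/(2m)$ in (U), and $a_t(t)\ge(1-e^{-y_-})/m$ in (D). Taking $b$ small and shrinking $V$ gives part 1 and the bounds on $Q$.

Finally, $|c_i-g_i|\le2$ and the weights increase with $i$. The samples $i\le T_0$ therefore contribute at most $2T_0/T$. This is at most $q^{-4}$ for large $T$, since $q^5\le T$. ∎

*Proof of Lemma 2.* The partial sums of $c_{T+1},c_{T+2},\dots$ lie in $[0,hb/8]$. The weights increase with $i$ and are at most $1/Q$. Summation by parts gives

$$\Big|\sum_{T<i\le t}a_i(t)c_i\Big|\le\frac{hb}{8Q}=\frac b{8H}.$$

By (7) and Lemma 1,

$$|\overline w_t^*-v_t(y_t)|\le\frac b{8H}+2q^{-4}\le\frac b{4H}. \tag{13}$$

In the adaptive game, take $u=0$. Choose $H$ points of the assigned half one at a time, outside $\mathcal B$ and more than $b/(4H)$ from its ends and from each other. The excluded measure never exceeds $b/2+|\mathcal B|<b$, so this is possible. The minimizer depends continuously on $y_t$. By (13) and the intermediate value theorem, each chosen point is the minimizer of its target for a suitable $y_t$.

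In the prescribed game, (13) puts the zone of the $j$-th minimizer $x^j(u)$ inside cell $j$. Increasing $u$ by $\eta$ lowers $r_t$ everywhere by at least $hb\eta/Q=b\eta/H$. It therefore increases $x^j(u)$ by at least $2b\eta/(3H)$. Consequently,

$$\big|\{u:x^j(u)\in\mathcal B\}\big|\le\frac{3H}{2b}\,\big|\mathcal B\cap\text{cell }j\big|.$$

Sum over $j$ and average over $u\in[0,b/8]$. Some $u$ leaves at most $12H|\mathcal B|/b^2$ centers in $\mathcal B$. ∎

*Proof of Lemma 3.* The function

$$w\mapsto\langle\xi,w-x'\rangle\big(1-\|w-x'\|^2/r^2\big)_+^3 \tag{14}$$

is supported in the ball of radius $r$ about $x'$ and has gradient $\xi$ at $x'$. Differentiating twice bounds the norm of its Hessian by $42\|\xi\|/r$.

For each of the given steps $t$, the adversary maintains an unqueried ball centered at the current minimizer $x$. Let its radius be $\varrho$, initially $\rho$. A *move* chooses $x'$ with $\|x'-x\|=\zeta\varrho$ and adds (14) to every $G_i$, $i\in S$, using

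$$r=\frac\varrho2,\qquad \xi=-\frac{r_t(x')}{\sum_{i\in S}a_i(t)}.$$

This makes $x'$ the minimizer. The change is supported in the current ball, so it preserves all earlier answers and the minimizers for the other balls. Since $\|\xi\|\le3\zeta\varrho/(2b)$, the Lipschitz constant of $g_i$ on the ball grows by at most $126\zeta/b=\theta/(4E+1)$. Thus $4E+1$ moves are allowed. The new ball has center $x'$ and radius $\zeta\varrho$.

When a query falls in a current ball, the adversary moves directly away from it before answering (in any direction if it hits the center). The new ball excludes the query. If a $(4E+1)$-st such query occurs for the same step, that step is abandoned.

There are too few queries to abandon every step. At the end of a surviving step, the radius is at least $\zeta^{4E}\rho$. One more move, in either of two opposite directions, gives indistinguishable streams whose minimizers are at least $2\zeta^{4E+1}\rho$ apart. The claimed error occurs on one of them. ∎
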